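\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\Do}{do}
\newcommand{\E}{\mathbb{E}}

\title{Exact Limits of Nonparametric Causal Discovery\\ with Small Interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To decide whether an effect is direct, one can condition on the intermediate variables or intervene on them. For continuous variables, conditioning gives no valid test with power unless more is assumed, and interventions can reach only a few variables at once. We determine exactly what remains testable. For any two DAGs $G$ and $H$ and any $k\ge1$, we give a graphical criterion that decides whether a valid test of $G$, using joint samples from adaptively chosen hard interventions on at most $k$ variables, can have power against $H$. When the criterion fails, power is at most the level against every model on $H$, at every sample size. If hidden confounding is allowed, two DAGs are indistinguishable exactly when they have the same $k$-robust transitive closure, a notion due to Mazaheri, Zhang and Uhler. Without hidden confounding this barrier can be broken: replaying values from one experiment as doses in another simulates interventions on up to $2k$ variables. An edge that bypasses $\kappa$ disjoint paths then needs between $\lceil\kappa/2\rceil$ and $\kappa+1$ targets, and the criterion gives the exact number. The proofs treat interventions as faults in a communication network.
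\end{abstract}

\section{INTRODUCTION}

\paragraph{Causal Discovery.}
The content of a causal directed acyclic graph (DAG) lies in its missing edges. Each says that one variable affects another only through intermediaries, or not at all. The usual way to check such a claim is a conditional independence (CI) test. For continuous variables this step needs extra assumptions. Shah and Peters \cite{SP} proved that a CI test which holds its level over all absolutely continuous null distributions has no power against any absolutely continuous alternative.

\paragraph{Interventions.}
A hard intervention can hold the intermediaries fixed, and then an ordinary two-sample test suffices. Mazaheri, Zhang and Uhler \cite{MZU} build a discovery algorithm on this idea. It uses only \emph{change sets}, which record the marginals that move when one more variable is perturbed, and it tolerates canceling paths. If $\kappa$ disjoint paths lead from $A$ to $Y$, the algorithm needs $\kappa+1$ simultaneous targets to decide whether $A\to Y$ is an edge. With at most $k$ targets it recovers the graph up to its \emph{$k$-robust transitive closure}, which adds an edge for every pair joined by $k$ disjoint paths.

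\paragraph{The Cardinality Barrier.}
Simultaneous perturbations are expensive, so it matters whether this barrier belongs to the problem or to the method. Change sets discard most of the data. An experimenter can also measure the variables jointly, compare experiments with different targets, and choose doses in the light of earlier results. This can help.

\begin{example}\label{ex}
Gene $A$ regulates $M_1,\dots,M_\kappa$, and each $M_i$ regulates $Y$. Split the mediators into two halves. In one experiment, set $A=0$ and set the first half to values recorded earlier under $A=1$. In another, set $A=1$ and set the second half to values recorded under $A=0$. The mediators have the same joint law in both experiments. So does $Y$, unless $A$ acts on it directly. In a linear model the two means of $Y$ differ by exactly the direct coefficient, even if the total effect cancels. Neither experiment has more than $\lceil\kappa/2\rceil+1$ targets.
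\end{example}

\subsection{Contributions}

We characterize the pairs of DAGs that \emph{any} valid test can tell apart using interventions on at most $k$ variables (Theorem~\ref{thm:main}). We make no parametric or faithfulness assumption. For a single extra edge that bypasses $\kappa\ge1$ disjoint paths, the answer is as follows.

\begin{center}
\begin{tabular}{ll}
\toprule
Setting & Least number of targets\\
\midrule
Hidden confounding allowed & $\kappa+1$\\
No hidden confounding, doses fixed in advance & $\kappa$ or $\kappa+1$\\
No hidden confounding, doses chosen adaptively & between $\lceil\kappa/2\rceil$ and $\kappa+1$\\
\bottomrule
\end{tabular}
\end{center}

In each row the theorem gives the exact value for every graph.

The first row shows that the equivalence classes of \cite{MZU} are a limit on all methods when confounding cannot be excluded. Joint measurements, adaptivity and CI tests do not refine them. The last row shows that under causal sufficiency, which is the setting of \cite{MZU}, the required cardinality can be halved, and never more than halved. The tests that achieve this are valid in finite samples.

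\subsection{Overview}

Section~\ref{sec:frame} states the graphical criteria and the main theorem. Section~\ref{sec:alg} gives the tests. The main one extends Example~\ref{ex} to arbitrary graphs.

Section~\ref{sec:lim} shows that nothing else can be tested. We view the null graph $G$ as a network whose vertices hide messages in the low-order digits of their values. If $Y$ can always work out the value of $A$ from these messages, then the network can imitate an edge $A\to Y$. An intervention is a fault at its targets. A dose fixed in advance \emph{erases} a message, whereas a replayed dose \emph{forges} one. Reliable transmission despite $k$ erasures is possible over $k+1$ paths, and despite $k$ forgeries over $2k+1$ paths. Common causes act as shared keys that reveal some forgeries, which is why the threshold can lie in between.

\subsection{Related Works}

\paragraph{Interventions in Causal Discovery.}
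The number of experiments needed to learn a DAG \cite{EGS,SKDV} and the associated equivalence classes \cite{HB,ZEK} are usually studied with conditional independences treated as known. Acharya et al.\ \cite{ABDK} give finite-sample tests over fixed finite alphabets. The need for large interventions has been shown through particular indistinguishable models \cite{Eb}, and has been studied for deterministic circuits over large alphabets \cite{AACR}. The closest work is \cite{MZU}, whose analysis concerns change sets. Our impossibility results cover all tests and every model on the alternative graph.

\paragraph{Limits of Testing.}
Robins et al.\ \cite{RSSW} showed that faithfulness does not give uniform guarantees, and Uhler et al.\ \cite{URBY} showed that its quantitative version is restrictive. We take from Shah and Peters \cite{SP} the idea of hiding one variable in the digits of another under a random encoding. Here the encoding must also survive an experimenter who overwrites and replays the carriers. Known smoothness bounds make CI testing possible again \cite{NBW}.

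\paragraph{Replaying Values.}
Setting a mediator to a value drawn under another treatment is familiar from mediation analysis \cite{DDG,ITY} and from interchange interventions on neural networks \cite{GLIP}. We determine when two such experiments must agree. Lemma~\ref{lem:rep} uses a variance argument in the style of Efron and Stein \cite{ES}.

\paragraph{Reliable Communication.}
The threshold $2k+1$ for transmission with $k$ corrupted vertices is due to Dolev \cite{Do}. Later work treats shared keys \cite{BF} and directed networks \cite{DW,SR}. We borrow this viewpoint, but not its theorems. In our problem the adversary is blind to the current sample and may target the sender, and every vertex must produce fresh noise with the correct law.

\section{Preliminaries}

\subsection{Notation}

Throughout, $G$ and $H$ are DAGs on the same set $V$ of $n$ vertices, and $k\ge1$. Paths are directed, and lie in $G$ unless stated otherwise. The ancestor set $\An_G[v]$ includes $v$. For $R\subseteq V$ write $\partial R=\Pa_G(R)\setminus R$.

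A path is \emph{$S$-open} if none of its interior vertices lies in $S$. For $Y\notin S$, let
\[
R_Y(S)=\{u\notin S: u\text{ has an $S$-open path to }Y\}.
\]
This set contains $Y$, and $\partial R_Y(S)\subseteq S$. It consists of the vertices whose noise reaches $Y$ when $S$ is held fixed.

A \emph{cut} for $(A,Y)$ is a set $S\subseteq V\setminus\{A,Y\}$ such that no path from $A$ to $Y$ is $S$-open. Let $\kappa_G(A,Y)$ be the least size of a cut. It is $0$ if there is no path and $\infty$ if $A\to Y$ is an edge. The $k$-robust transitive closure $\TC_k(G)$ has the edge $A\to Y$ whenever $\kappa_G(A,Y)\ge k$.

\subsection{Models and Interventions}

A \emph{model on $G$} is a structural causal model $X_v=f_v(X_{\Pa_G(v)},\varepsilon_v)$ with independent noises, in which each $X_v$ is real and has a jointly continuous conditional density given its parents. Linear Gaussian models are examples. A \emph{confounded model on $G$} is a model on the graph $G^+$, which adds a hidden vertex $0$ as a parent of all others.

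A \emph{target set} is a set of at most $k$ observed vertices, possibly empty. In one \emph{run}, the experimenter picks a target set $S$ and doses $x_S\in\mathbb R^S$, and receives a fresh sample of all observed variables under $\Do(X_S=x_S)$. A \emph{test} makes a bounded number of runs and then accepts or rejects. It may randomize, and may choose each run using earlier outcomes.

The doses are \emph{preset} if they come from menus of bounded size, one for each variable, drawn before the first run. This covers knockouts and independently randomized doses, and targets may still be chosen adaptively. Unrestricted doses are called \emph{adaptive}.

\section{Assumptions and Framework}\label{sec:frame}

\begin{definition}[Detectability]
A test has \emph{level $\alpha$ for $G$} if it rejects with probability at most $\alpha$ under every model on $G$. The graph $H$ is \emph{detectable from $G$} if, for some $\alpha$, such a test rejects with probability greater than $\alpha$ under some model on $H$.
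\end{definition}

We consider three settings. In the \emph{confounded} setting, models are replaced by confounded models in this definition and doses are adaptive. In the \emph{preset} and \emph{adaptive} settings there are no hidden variables, and the name refers to the doses.

The first graphical notion describes when two experiments can be made to look alike to $Y$. Call a path \emph{doubly open} if it is both $S$-open and $S'$-open.

\begin{definition}[Compatible Targets]
Target sets $S,S'$ that avoid $Y$ are \emph{compatible at $Y$} if every vertex $u$ with a doubly open path to $Y$ satisfies both of the following.
\begin{itemize}
\item If $u\notin S'$, then every $S$-open path from $u$ to $Y$ is $S'$-open.
\item If $u\notin S$, then every $S'$-open path from $u$ to $Y$ is $S$-open.
\end{itemize}
\end{definition}

Informally, a dose is never asked to imitate a route from a free variable that $Y$ also hears by another route.

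\begin{definition}[Exposed Pair]
A pair $(A,Y)$ is \emph{exposed} in $G$ if there are target sets $S,S'$, compatible at $Y$, such that no path from $A$ to $Y$ is doubly open and $A\in S\cup R_Y(S)$.
\end{definition}

If $Z$ is a cut with $|Z|<k$, then $S=S'=Z\cup\{A\}$ exposes the pair. Conversely, exposure makes $(S\cup S')\setminus\{A\}$ a cut. Hence
\begin{equation}\label{eq:sandwich}
\kappa_G(A,Y)<k\quad\Longrightarrow\quad(A,Y)\text{ is exposed}\quad\Longrightarrow\quad\kappa_G(A,Y)\le2k.
\end{equation}

A second phenomenon occurs when the budget is exactly enough to cut $A$ off from $Y$, with nothing left to perturb $A$. Call an edge $e=(A\to Y)$ of $H$ \emph{critical} if $\kappa_G(A,Y)=k$. We use the following standard fact, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:cut}
A critical edge $e=(A\to Y)$ has a minimum cut $Z_e$ such that $R_e:=R_Y(Z_e)$ is contained in $R_Y(S)$ for every minimum cut $S$. No minimum cut meets $\An_G[A]$.
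\end{lemma}

\begin{definition}[Anchors and Severable Vertices]
The \emph{anchor set} of $v$ is
\[
Q_v=\An_G[v]\cap\bigcap_e R_e,
\]
where $e$ ranges over the critical edges $A\to Y$ with $v\in\An_H[A]$. If there are none, $Q_v=\An_G[v]$. The vertex $v$ is \emph{severable} if some set $R\ni v$ is disjoint from $Q_v$, has a target set as its boundary $\partial R$, and has no path to $\partial R$.
\end{definition}

The anchors are the places where a model on $G$ could generate the noise of $v$ so that every such $Y$ still learns it. A vertex is severable if a replay can freeze all of these places. If $Q_v=\emptyset$, then $v$ is severable with $R=\An_G[v]$. If there are no critical edges, no vertex is severable.

\begin{theorem}\label{thm:main}
The graph $H$ is detectable from $G$
\begin{enumerate}
\item[(i)] in the confounded setting, if and only if $H\not\subseteq\TC_k(G)$;
\item[(ii)] in the preset setting, if and only if $H\not\subseteq\TC_k(G)$ or some anchor set is empty;
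\item[(iii)] in the adaptive setting, if and only if some edge of $H$ is exposed in $G$ or some vertex is severable.
\end{enumerate}
Whenever $H$ is detectable, there are tests of every level $\alpha>0$ whose power against some model on $H$ tends to one. In case (i), preset doses suffice for these tests.
\end{theorem}

All three criteria can be checked in time $n^{2k+O(1)}$ by enumerating target sets.

\section{Algorithm}\label{sec:alg}

\subsection{Exposed Edges}

Algorithm~\ref{alg} takes two compatible target sets. It runs a pilot experiment on each, and then lets each pilot supply doses for the other target set. As far as $Y$ is concerned, both main runs simulate one intervention on a set $Z$ of up to $2k$ vertices.

\begin{algorithm}[ht]
\caption{Replay}\label{alg}
\begin{algorithmic}[1]
\Require target sets $S,S'$ compatible at $Y$, with $J=R_Y(S\cup S')$ and $Z=\partial J$; dose vectors $c$ on $S$ and $c'$ on $S'$ that agree on $Z\cap S\cap S'$.
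\State $F\gets R_Y(S)\setminus J$;\quad $F'\gets R_Y(S')\setminus J$
\State $U\gets$ a run of $\Do(X_S=c)$
\State $U'\gets$ a run of $\Do(X_{S'}=c')$
\State $X\gets$ a run of $\Do(X_S=c)$, with the doses on $Z\setminus S'$ taken from $U'$
\State $X'\gets$ a run of $\Do(X_{S'}=c')$, with the doses on $Z\setminus S$ taken from $U$
\State \Return $(X_J,\,X_F,\,U'_{F'})$ and $(X'_J,\,U_F,\,X'_{F'})$
\end{algorithmic}
\end{algorithm}

We measure the distance between two models on $H$ by the supremum, over vertices and parent values, of the total variation distance between their conditional laws.

\begin{lemma}\label{lem:replay}
Under every structural causal model on $G$, the two outputs of Algorithm~\ref{alg} are independent and identically distributed. If $S,S'$ expose $(A,Y)$, then there are doses $c,c'$ and a bounded function $g$ with the following property. For every DAG $H$ containing $A\to Y$, the means of $g$ on the two outputs differ under an open dense set of models on $H$.
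\end{lemma}

Compatibility ensures that the replayed variables are independent of the noise in $J$, so it does not matter which run produced them. The proof is in Appendix~\ref{app}. Repeating the algorithm gives an ordinary two-sample problem, for which a permutation test has exact level. When $S=S'$, nothing is replayed, and we obtain the conditional change test of \cite{MZU}, applied to two doses of $A$.

\subsection{Critical Edges}

Suppose that $Y$ predicts $X_v$ even after a minimum cut has been fixed. In a model on $G$, the variable $X_v$ must then be determined by noise that still reaches $Y$. Freezing that noise should make $X_v$ repeat itself.

\begin{lemma}\label{lem:rep}
Suppose that $H\subseteq\TC_k(G)$ and that $v$ is severable through $R$. Draw doses for $\partial R$ from an unperturbed run, apply them in two further runs, and call the outcomes $X',X''$. Under every structural causal model on $G$, for all bounded $\phi$ and $\psi_e$,
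\begin{equation}\label{eq:rep}
\tfrac12\,\E\big[(\phi(X'_v)-\phi(X''_v))^2\big]\le\sum_{e=(A\to Y)}\E_{\Do(X_{Z_e}=0)}\big[(\phi(X_v)-\psi_e(X_Y))^2\big],
\end{equation}
where the sum is over the critical edges with $v\in\An_H[A]$. For some model on $H$ and some $\phi,\psi_e$, the left side is $1$ and the right side is $0$.
\end{lemma}

This is also proved in Appendix~\ref{app}.

\subsection{Learning the Graph}

Call a DAG \emph{resolved} if every ordered pair of distinct vertices that is not an edge is exposed. By \eqref{eq:sandwich}, this includes every DAG in which all such pairs have connectivity below $k$, which is the class recovered in \cite{MZU}. It also includes the graph of Example~\ref{ex} with $\kappa=2k$.

\begin{corollary}\label{cor:learn}
In the adaptive setting there is an estimator that, for every resolved DAG $G$, consistently recovers $G$ under an open dense set of models on $G$.
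\end{corollary}

\begin{proof}
For each resolved DAG and each of its non-edges, repeat Algorithm~\ref{alg} $N$ times. Discard the DAG if the two sample means of $g$ differ by more than $N^{-1/3}$. Return a surviving DAG with the fewest edges. By Lemma~\ref{lem:replay}, $G$ survives with probability tending to one. Under an open dense set of models, every resolved DAG that lacks an edge of $G$ is discarded with probability tending to one.
\end{proof}

\section{Limits of Detection}\label{sec:lim}

\subsection{Simulating Missing Edges}

A \emph{finite model} on $H$ has finitely many states and equations $X_v=f_v(X_{\Pa_H(v)},\xi_v)$, where the $\xi_v$ are independent and uniform on some $\mathbb Z_r$.

In a \emph{protocol} on $G$, each vertex outputs a state and a message from a finite set. It computes them from private randomness and the outputs of its parents in $G$. A \emph{fault} prescribes the states and messages on a target set. An \emph{erasure} is a fault whose messages are all blank. A protocol \emph{$\eta$-simulates} a finite model under a fault if the joint law of its states is within $\eta$, in total variation, of the law of the finite model under the intervention that assigns the same states.

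\begin{lemma}\label{lem:sim}
Fix a finite model on $H$ and $\eta>0$.
\begin{enumerate}
\item[(a)] If no edge of $H$ is exposed and no vertex is severable, some protocol on $G$ $\eta$-simulates the model under every fault.
\item[(b)] If $H\subseteq\TC_k(G)$ and no anchor set is empty, some protocol on $G$ $\eta$-simulates the model under every erasure.
\end{enumerate}
\end{lemma}

Each vertex forwards everything it has heard, together with a random tag. A vertex then looks for a target set that explains what it has received. Any two explanations are compatible, so they cannot disagree about an unexposed parent. The next step hides the messages from the experimenter.

\begin{lemma}\label{lem:hide}
Under the hypothesis of Lemma~\ref{lem:sim}(a), $H$ is not detectable from $G$ with adaptive doses. Under the hypothesis of Lemma~\ref{lem:sim}(b), it is not detectable with preset doses. Both statements hold even if the level is required only for models with smooth, strictly positive conditional densities.
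\end{lemma}

The proofs are in Appendix~\ref{app}. Lemmas~\ref{lem:cut}, \ref{lem:replay}, \ref{lem:sim} and~\ref{lem:hide} apply without change to the pair $(G^+,H^+)$, for which target sets avoid the hidden vertex.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Sufficiency.} Lemmas~\ref{lem:replay} and~\ref{lem:rep} each give a bounded statistic whose mean is at most $0$ under all models on $G$ and positive under some model on $H$. Independent repetitions and Hoeffding's inequality give the required tests.

If $H\not\subseteq\TC_k(G)$, use Lemma~\ref{lem:replay} with $S=S'$, as in \eqref{eq:sandwich}. This needs no replay and is equally valid on $G^+$. Otherwise, use Lemma~\ref{lem:replay} for an exposed edge and Lemma~\ref{lem:rep} for a severable vertex. If $Q_v=\emptyset$, take $R=\An_G[v]$. Then $\partial R=\emptyset$, so again nothing is replayed.

\emph{Necessity.} Cases (ii) and (iii) are Lemma~\ref{lem:hide}. For (i), suppose that $H\subseteq\TC_k(G)$. We check the hypothesis of Lemma~\ref{lem:sim}(a) for $(G^+,H^+)$.

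Let $S,S'$ be compatible at $Y$ in $G^+$. The edge $0\to Y$ is doubly open and $0\notin S'$. So every $S$-open path from $0$ to $Y$ is $S'$-open. The same then holds from every vertex, since replacing the first vertex of a path by $0$ leaves its interior unchanged. Thus $S,S'$ can expose $(A,Y)$ only if $A\in S$ and $S\setminus\{A\}$ is a cut. This forces $\kappa_G(A,Y)<k$, so no edge of $H^+$ is exposed.

The hidden vertex lies in every $R_e$, and hence in every anchor set. A nonempty set $R$ that avoids it has $0\in\partial R$, so $\partial R$ is not a target set. Hence no vertex is severable.
\end{proof}

\subsection{Partial Identification}

\begin{corollary}\label{cor:class}
In the confounded setting, neither of $G$ and $H$ is detectable from the other if and only if $\TC_k(G)=\TC_k(H)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(i), it suffices to show that $H\subseteq\TC_k(G)$ implies $\TC_k(H)\subseteq\TC_k(G)$. Let $|Z|<k$. A path of $H$ that avoids $Z$ can be replaced, edge by edge, with a path of $G$ that avoids $Z$. So every cut of size less than $k$ in $G$ is a cut in $H$.
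\end{proof}

\begin{corollary}\label{cor:edge}
Let $H$ be $G$ with one more edge $A\to Y$, where $\kappa=\kappa_G(A,Y)\ge1$. Let $k^*$ be the least $k$ at which $H$ is detectable from $G$.
\begin{enumerate}
\item[(i)] In the confounded setting, $k^*=\kappa+1$.
\item[(ii)] In the preset setting, $k^*=\kappa$ if some minimum cut for $(A,Y)$ cuts a parentless vertex of $\An_G[A]$ off from $Y$. Otherwise $k^*=\kappa+1$.
\item[(iii)] In the adaptive setting, $\lceil\kappa/2\rceil\le k^*\le\kappa+1$. Both bounds are attained for every $\kappa$.
\end{enumerate}
\end{corollary}

\begin{proof}
The new edge $e$ is critical only when $k=\kappa$. In that case an anchor set is empty exactly when a parentless vertex of $\An_G[A]$ lies outside $R_e$. Together with Theorem~\ref{thm:main} and \eqref{eq:sandwich}, this gives (i), (ii) and the bounds in (iii).

In Example~\ref{ex}, let $S$ consist of $\lfloor\kappa/2\rfloor$ mediators and let $S'$ consist of the others. These sets expose $(A,Y)$, so $k^*=\lceil\kappa/2\rceil$.

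Now add $\kappa+1$ vertices $W_j$, each a parent of $A$, of $Y$ and of all the mediators, and take $k=\kappa$. Every target set misses some $W_j$, so compatible sets contain the same mediators. To leave no doubly open path from $A$, they must both be the set of all mediators. Then $A\notin S\cup R_Y(S)$, so the edge is not exposed. The set $Q_A$ consists of $\kappa+1$ parents of $A$, so $A$ is not severable. Every other vertex is its own anchor. Hence $k^*=\kappa+1$.
\end{proof}

The theorem also limits what can be certified when no null graph is proposed.

\begin{corollary}\label{cor:cert}
Suppose that a procedure makes boundedly many runs and reports a set of edges. Suppose that, under every model on every DAG, it reports an edge outside that DAG with probability at most $\alpha$. Let $A\to Y$ be an edge of $H$, and let more than $2k$ other vertices be neither ancestors of $A$ nor descendants of $Y$ in $H$. Then, under every model on $H$, the procedure reports $A\to Y$ with probability at most $\alpha$.
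\end{corollary}

\begin{proof}
Choose a topological order of $H$ that puts all those vertices between $A$ and $Y$. Let $G$ be the complete DAG in this order without $A\to Y$. Then $\kappa_G(A,Y)>2k$, so $H$ is not detectable from $G$. Rejecting whenever $A\to Y$ is reported is a test of level $\alpha$ for $G$.
\end{proof}

\section{Discussion}

Theorem~\ref{thm:main} separates what a small experiment establishes by itself from what it establishes only with the help of a model class. When hidden confounding is possible, change tests already detect every detectable graph. When it is not, replay and the inequality \eqref{eq:rep} supply all that is missing. Assuming that effects are large does not remove the obstruction, because the simulating models show the same effects as the alternative, up to rounding, in every experiment the test can perform.

The threshold is not an artifact of infinite precision. Fix a finite model on $H$ and split each state into $L$ equally likely substates. In the undetectable case of Theorem~\ref{thm:main}(iii), a test that is valid on these alphabets needs $L^{\Omega(1)}$ runs for its power to exceed its level by a constant (Appendix~\ref{app:hide}). The number of runs needed by our tests depends on the gap between two means, and not on the alphabet.

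\paragraph{Limitations.}
The impossibility results assume that no modulus of continuity is known for the null models. With such a bound, CI tests become available, at a cost that depends on the bound. Replay requires an observed value to be reproduced exactly as a dose. Inequality \eqref{eq:rep} is only claimed to detect some alternatives, not a dense set of them. Finally, we treat confounding that is either absent or unrestricted. An exact criterion for a specified pattern of hidden variables remains open, as does one for soft interventions.

\appendix
\section{Deferred Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:cut}}

Consider the sets $R$ with $Y\in R$ and $A\notin R\cup\partial R$. This family is closed under unions and intersections. The boundary of each member is a cut. For each cut $S$, the set $R_Y(S)$ is a member whose boundary lies in $S$. So the minimum of $|\partial R|$ is $k$, and $R_Y(S)$ attains it for every minimum cut $S$.

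The function $|\partial R|=|R\cup\Pa_G(R)|-|R|$ is submodular, so its minimizers are closed under intersection. Let $R_e$ be the smallest minimizer and put $Z_e=\partial R_e$. Then $R_Y(Z_e)$ is a minimizer contained in $R_e$, and hence equals $R_e$.

Every vertex of a minimum cut is interior to a path from $A$, since otherwise it could be dropped. So it is not in $\An_G[A]$. \qed

\subsection{Proof of Lemma~\ref{lem:replay}}

\paragraph{Equality of the laws.}
The vertices with a doubly open path to $Y$ are exactly those of $J\cup Z$. We have $Z\subseteq S\cup S'$, $Z\setminus S\subseteq F$ and $Z\setminus S'\subseteq F'$.

We claim that, under an intervention on $S$, the vector $X_F$ depends neither on the noises in $J$ nor on the doses on $Z\setminus S'$. Otherwise some $u\in J\cup(Z\setminus S')$ has an $S$-open path to some $w\in F$. Since $w\in R_Y(S)\setminus J$, this path continues to $Y$ avoiding $S$, and it meets $S'$ at $w$ or later. So $u$ has an $S$-open path to $Y$ that is not $S'$-open. But $u\notin S'$ and $u$ has a doubly open path to $Y$. This contradicts compatibility.

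Let $\nu$ and $\nu'$ be the laws of $U_F$ and $U'_{F'}$. By the claim, $X_F$ has law $\nu$, and $X_F$, $U'_{F'}$ and the noises in $J$ of the run $X$ are mutually independent. By symmetry, $X'_{F'}$ has law $\nu'$, and $U_F$, $X'_{F'}$ and the noises in $J$ of the run $X'$ are mutually independent.

In both outputs, the first component is the same function of the noises in $J$ and the values on $Z$. In both, those values come from $c$ on $Z\cap S\cap S'$, from the second component on $Z\setminus S$, and from the third component on $Z\setminus S'$. The outputs therefore have the same law. They are independent because one is a function of $(U',X)$ and the other of $(U,X')$.

\paragraph{Power.}
Suppose that $S,S'$ expose $(A,Y)$. Then $A\notin J\cup Z$, so no dose on $A$ is constrained or replaced. Let $P_1$ be the model in which $X_Y=X_A+\varepsilon_Y$ and $X_v=\varepsilon_v$ for $v\ne Y$, with standard normal noises.

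If $A\in S$, take $c_A=1$, and take $c'_A=0$ if $A\in S'$. Then $X_Y$ and $X'_Y$ have different means under $P_1$. If $A\notin S$, then $A\in F$. Now $X_Y$ and $X_A$ are dependent, while $X'_Y$ and $U_A$ are independent. In either case some bounded function $g$ of these coordinates has different means on the two outputs.

Let $\Delta(P)$ be the difference of the two means under a model $P$ on $H$. It is continuous in $P$, since the algorithm involves boundedly many draws. Mix each conditional law of $P$ with that of $P_1$, using weights $1-t$ and $t$. This gives a model on $H$ within distance $t$ of $P$. Along this family $\Delta$ is a polynomial in $t$ that is nonzero at $t=1$. So it is nonzero for all small $t>0$, and $\{\Delta\ne0\}$ is open and dense. \qed

\subsection{Proof of Lemma~\ref{lem:rep}}

Let $f=\phi(X_v)$ in the unperturbed system, viewed as a function of the noises. For $B\subseteq V$, let $\Pi_B$ be conditional expectation given the noises in $B$. These are commuting orthogonal projections with $\Pi_B\Pi_{B'}=\Pi_{B\cap B'}$, and $\Pi_{\An_G[v]}f=f$. Hence
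\[
\|f-\Pi_{Q_v}f\|_2^2\le\sum_e\|f-\Pi_{R_e}f\|_2^2 .
\]

Fix an edge $e=(A\to Y)$ in the sum. Since $H\subseteq\TC_k(G)$, we have $v\in\An_G[A]$. By Lemma~\ref{lem:cut}, fixing $Z_e$ leaves $X_v$ unchanged. It makes $X_Y$ a function of the noises in $R_e$. So $\|f-\Pi_{R_e}f\|_2^2$ is at most the term for $e$ in \eqref{eq:rep}.

No path leads from $R$ to $\partial R$, so in the unperturbed system $X_{\partial R}$ is a function of the noises outside $R$. The variable $X_v$ is a function of $X_{\partial R}$ and the noises in $R$. Thus $\phi(X'_v)$ and $\phi(X''_v)$ are distributed as two copies of $f$ that share the noises outside $R$ and have independent noises in $R$. The left side of \eqref{eq:rep} therefore equals $\|f-\Pi_{V\setminus R}f\|_2^2$. This is at most $\|f-\Pi_{Q_v}f\|_2^2$, because $Q_v\subseteq V\setminus R$. This proves \eqref{eq:rep}.

For the violating model, let the state of $v$ be a fair sign that ignores its parents. Let the state of each other vertex be the tuple of the states of its parents in $H$. Encode the states as $0,1,2,\dots$, and add noise with a continuous density supported in $[-\frac14,\frac14]$. Extend each structural function continuously, keeping it constant within distance $\frac14$ of each tuple of codes in every coordinate. This is a model on $H$.

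Let $\phi$ read the sign. For each $e$, choose a path of $H$ from $v$ to $A$, followed by $e$. It avoids $Z_e$ by Lemma~\ref{lem:cut}. Let $\psi_e$ read the copy of the sign carried along this path. Then the right side of \eqref{eq:rep} is $0$ and the left side is $1$. \qed

\subsection{Proof of Lemma~\ref{lem:sim}}

In both parts $H\subseteq\TC_k(G)$, by \eqref{eq:sandwich} in part (a). So a topological order of $G$ is one for $H$, and $\An_H[v]\subseteq\An_G[v]$. We first prove (a). Whenever an instruction below cannot be carried out, the vertex uses a default value.

\paragraph{Messages.}
Each untargeted vertex $u$ draws a \emph{tag}, uniform on $\{1,\dots,T\}$, and a \emph{pad} $p_{u,v}$, uniform on $\mathbb Z_r$, for every vertex $v$. All these draws are independent. A \emph{label} consists of a state, a tag and a list of pads, any of which may be blank. The \emph{view} of a vertex assigns a label to each nontrivial path that ends there. Its message consists of its view, its tag and its pads.

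A vertex $w$ forms its view as follows. For an edge $u\to w$, it takes the state of $u$ together with the tag and pads in the message of $u$. For a longer path whose last edge is $u\to w$, it copies the entry for the rest of the path from the message of $u$.

Fix a fault on $S$ and a vertex $w\notin S$. An $S$-open path from $u$ to $w$ carries the true state of $u$ and the tag and pads that $u$ sent. Any other path carries a constant taken from a prescribed message.

Say that a target set $S'\not\ni w$ \emph{explains} the view of $w$ if, for every vertex $u$:
\begin{enumerate}
\item[(E1)] all $S'$-open paths from $u$ to $w$ carry the same label;
\item[(E2)] if $u\notin S'$, then any path from $u$ to $w$ with the same tag as an $S'$-open path from $u$ is itself $S'$-open.
\end{enumerate}
Let $\Omega$ be the event that no freshly drawn tag occurs in a prescribed message. For large $T$, its probability is at least $1-\eta$ under every fault. On $\Omega$, the true set $S$ explains the view of every untargeted vertex.

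Any two sets $S_1,S_2$ that explain the view of $w$ are compatible at $w$. Indeed, let $u\notin S_2$ have a path $\gamma_0$ to $w$ that is open for both sets, and let $\gamma$ be an $S_1$-open path from $u$ to $w$. By (E1) for $S_1$, the two paths carry the same tag. By (E2) for $S_2$, the path $\gamma$ is $S_2$-open. The other condition is symmetric.

\paragraph{Noise.}
Call a view \emph{quiet} if any two paths from the same vertex carry the same tag. If the view of $v$ is quiet, $v$ sets
\[
\xi_v=\sum_{q\in Q_v}p_{q,v}\pmod r.
\]
It reads each $p_{q,v}$ along a fixed path from $q$, uses its own pad if $q=v$, and treats blanks as $0$. If the view is not quiet, $v$ sets $\xi_v=p_{v,v}$.

Condition on tags in $\Omega$. This determines which views are quiet. We claim that the $\xi_v$ with $v\notin S$ are then independent and uniform. They are independent because $\xi_v$ depends only on the pads with second index $v$. Uniformity is clear if the view is not quiet.

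Suppose that it is quiet, and let $R=R_v(S)$. By (E2), every path from $R$ to $v$ is $S$-open. So no path leads from $R$ to $\partial R$, since it would extend to a path to $v$ through $S$. Also $\partial R\subseteq S$ is a target set. As $v$ is not severable, $R$ contains some $q\in Q_v$. The pad that $v$ reads for $q$ is the fresh pad of $q$. Every other summand is a constant or the pad of another vertex. Hence $\xi_v$ is uniform.

\paragraph{States.}
An untargeted vertex $Y$ picks the first set $S'$, in a fixed order, that explains its view. It estimates the state of each parent $A$ in $H$ as follows.
\begin{enumerate}
\item If $A$ has an $S'$-open path to $Y$, it takes the state carried by that path.
\item Otherwise, provided that $e=(A\to Y)$ is critical, it reads the pads of the vertices of $R_e$ along paths inside $R_e$. For each $v\in\An_H[A]$ we have $Q_v\subseteq R_e$, so $Y$ can form the sum $\sum_{q\in Q_v}p_{q,v}$. It runs the equations of the finite model on $\An_H[A]$ with these sums as noises, and takes the resulting state of $A$.
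\end{enumerate}
It then outputs the state obtained by applying $f_Y$ to these estimates and $\xi_Y$.

We show by induction along the topological order that all estimates are correct on $\Omega$. The sets $S$ and $S'$ are compatible at $Y$. If $A$ has a doubly open path to $Y$, that path carries its true state, and by (E1) so does every $S'$-open path from $A$. The first rule is then correct.

Suppose that there is no doubly open path. Since $(A,Y)$ is exposed neither by $(S,S')$ nor by $(S',S)$, the vertex $A$ lies outside $S\cup S'$ and both sets are cuts. As $\kappa_G(A,Y)\ge k$, the edge is critical, $S$ is a minimum cut, and the second rule applies. By Lemma~\ref{lem:cut}, $R_e\subseteq R_Y(S)$, so $Y$ reads true pads. By the same lemma, no vertex of $\An_G[A]$ is targeted. Every $v\in\An_H[A]$ therefore has a quiet view and uses the same sum as $Y$. By induction these vertices follow the equations of the finite model, so $Y$ obtains the true state of $A$.

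Thus, given any tags in $\Omega$, the untargeted vertices follow the equations of the finite model with independent uniform noises. This proves (a).

\paragraph{Erasures.}
For (b), use the same messages and call a view quiet if it contains no blank. This happens exactly when no ancestor is targeted. Since $Q_v\ne\emptyset$, the noises are again independent and uniform.

The paths whose state is not blank are exactly the $S$-open paths. If one leads from $A$ to $Y$, then $Y$ reads the state on it. If none does, then $S\setminus\{A\}$ is a cut. Since $\kappa_G(A,Y)\ge k$, it follows that $A\notin S$, that the edge is critical, and that $S$ is a minimum cut. The second rule then gives the true state, as above. \qed

\subsection{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

Fix a test of level $\alpha$ with at most $N$ runs, and a model $P$ on $H$. In the preset case, let $d$ bound the size of each menu. In the adaptive case put $d=0$. Here $n$ counts the hidden vertex if there is one.

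We use the following fact twice. Suppose that the conditional laws of a sequence of structural causal models converge in total variation at every parent value. Then the rejection probabilities converge. To see this, couple the draws one at a time. The probability of a disagreement is at most the expected sum, under the limit model, of at most $nN$ total variation distances. This tends to zero by dominated convergence.

\paragraph{Step 1: discretize the alternative.}
Partition $[-m,m)$ into half-open cells of length $1/m$, and assign each number outside this range to the nearest cell. Define $P_m$ as follows. Replace each parent by the left endpoint of its cell, compute the resulting cell probabilities under $P$, and round them to rational probabilities with total error at most $1/m$. Draw a cell, and then a uniform point in it.

By Scheff\'e's lemma and the $L^1$ convergence of histograms, the conditional laws of $P_m$ converge to those of $P$ at every parent value. So it suffices to show that $P_m(\text{reject})\le\alpha$ for each $m$. The cells under $P_m$ form a finite model on $H$. Take the protocol given by Lemma~\ref{lem:sim} for this model and some $\eta>0$, and let $\mathcal M$ be its set of messages.

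\paragraph{Step 2: hide the messages.}
Choose integers $\ell$ and $L\ge|\mathcal M|\ell$. Split every cell into $L$ equal half-open subcells. Call the position of a subcell within its cell a \emph{codeword}, and give numbers outside $[-m,m)$ the first codeword. For each vertex $v$, let $\pi_v$ be a bijection from the codewords to the set formed by $\mathcal M\times\{1,\dots,\ell\}$ and $L-|\mathcal M|\ell$ dummy symbols.

Define a structural causal model $P^\pi$ on $G$. A vertex $v$ reads the state of each parent $u$ from its cell. It reads the message of $u$ by applying $\pi_u$ to its codeword, and treats a dummy symbol as the blank message. It runs the protocol to obtain its own state and message $\mu$, and draws $j$ uniformly from $\{1,\dots,\ell\}$. It outputs a uniform point of the subcell $\pi_v^{-1}(\mu,j)$ in the cell of its state. An intervention on $P^\pi$ is then a fault in the protocol.

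The conditional laws of $P^\pi$ are right-continuous step functions of the parents. Average them over shifts of the parents with a smooth density on $(0,t)$, and add $\mathcal N(0,t^2)$ noise to the output. This gives models on $G$ with smooth positive densities. As $t\to0$, their conditional laws converge to those of $P^\pi$ at every parent value. Hence
\begin{equation}\label{eq:level}
P^\pi(\text{reject})\le\alpha\qquad\text{for every }\pi.
\end{equation}

\paragraph{Step 3: randomize the encoding.}
Draw the $\pi_v$ independently and uniformly, and reveal their entries only when they are needed. In the preset case, first reveal the entries for the menus. These are all dummy symbols, except with probability at most $nd|\mathcal M|\ell/L$. When they are, every fault is an erasure.

Each run needs at most one more entry of each $\pi_v$. This is a value of $\pi_v$ if $v$ is targeted, and a value of $\pi_v^{-1}$ otherwise. So at most $N+d$ entries of each bijection are ever revealed.

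Condition on the whole past, including the revealed entries, on the next intervention, and on the messages that its doses encode. The protocol uses fresh randomness, so the law of the cells in the next run is within $\eta$ of their law under $P_m$.

Now condition also on all states and messages of this run. For an untargeted $v$, the pair $(\mu,j)$ has appeared before with probability at most $(N+d)/\ell$. If it is new, its codeword is uniform among those not yet revealed. That law is within $(N+d)/L$ of the uniform law on all codewords. Under $P_m$, the codewords of the untargeted vertices are uniform, independent of each other and of the cells. Thus the conditional law of the outcome is within $\eta+2n(N+d)/\ell$ of its law under $P_m$, which depends only on the intervention.

Couple the runs in turn and average \eqref{eq:level} over $\pi$. This gives
\[
P_m(\text{reject})\le\alpha+N\eta+\frac{2nN(N+d)}{\ell}+\frac{nd\,|\mathcal M|\,\ell}{L}.
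\]
Choosing $\eta$ small, then $\ell$ large, and then $L$ large makes the error arbitrarily small. \qed

\paragraph{Finite alphabets.}
Fix the graphs, a finite model and a constant $\delta>0$. In the adaptive case, the error above is less than $\delta$ for suitable $T=O(N)$ and $\ell=O(N^2)$. Then $|\mathcal M|\ell\le CN^{b}$, where $b$ depends only on $G$ and $C$ does not depend on $N$. The construction uses only cells and codewords, so it also applies when each state is split into $L$ substates. A test with power at least $\alpha+\delta$ must therefore have $CN^b>L$, as stated in the Discussion.

\end{document}
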